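\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,a4wide,hyperref}
\usepackage{times}

\renewcommand{\phi}{\varphi}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{{\bf L}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\Q}{{\bf Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Sib}{\mathrm{Sib}}
\newcommand{\supp}{\mathrm{supp}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Factoring belief into unknown truths and false beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Up to definitional equivalence, the minimal neighborhood logic ${\bf E}$ is the fusion of its logic of unknown truths and its logic of false beliefs. We ask whether belief splits in any other way, allowing arbitrary congruential logics as factors and definitions of any modal depth. For ${\bf E}$ extended with $\Box\top$ and $\neg\Box\bot$, the answer is no: in every splitting into nontrivial factors there are exactly two, each equivalent to its logic of unknown truths. This is a case of a unique factorization theorem for a family of logics which multiply like the positive integers. The logic ${\bf E}$ itself splits into at most four nontrivial factors, and into four in only one way, up to order and equivalence; we do not classify its shorter factorizations. We also show that exactly four of the twenty standard neighborhood systems for belief, unknown truths and false beliefs split at all. In particular, ${\bf K}$ does not.
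\end{abstract}

\noindent Keywords: unknown truths, false beliefs, neighborhood semantics, fusions, definitional equivalence, unique factorization

\section{Introduction}

This paper asks in how many ways the notion of belief can be taken apart. Beliefs can miss the facts in two directions. Something true may fail to be believed, which is called an {\em unknown truth} and written $\bullet\phi$. Something false may be believed, which is a {\em false belief} and written $W\phi$.

The first operator was axiomatized by Marcos~\cite{Marcos}, as accident, and the second by Steinsvold~\cite{Steinsvold}. Gilbert and Venturi~\cite{GV} gave both a neighborhood semantics, in which $\bullet$ is blind to the neighborhoods that omit the current state and $W$ is blind to those that contain it. Fan~\cite{Fan} showed that the invisible neighborhoods can be changed at will, that neither operator defines the other, and that together they define the belief operator $\Box$. Each operator has since been studied along with other forms of ignorance~\cite{Fan23,Fan24}.

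The observations of~\cite{Fan} suggest more than a result on expressivity. In the minimal logic ${\bf E}$ no law connects $\bullet$ with $W$. So ${\bf E}$, although written with one modality, is definitionally equivalent to the {\em fusion} of two logics, that is, to their combination without interaction axioms. Can the two halves be split again? Could belief be divided into independent notions obeying quite different laws? And does any splitting survive the usual conditions on neighborhoods?

To our knowledge these questions have not been raised. Work on fusions starts from the components and asks which properties transfer~\cite{Thomason,KW91,BLSW,KSW}. Simulations embed non-normal logics into normal ones~\cite{KW99}, but the embeddings are not required to be invertible. The study of modal fragments, surveyed in~\cite{Fragments}, compares sets of defined connectives by expressive power and complexity. Closer to us is Soncodi~\cite{Soncodi}, who finds a group of $24$ automorphisms of the lattice of extensions of ${\bf E}$. For our questions a finite inspection is not enough: the factors are unknown, their axioms may iterate modalities, and their definitions may have any depth.

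Write $\otimes$ for fusion and $\cong$ for definitional equivalence, and call a nontrivial logic {\em prime} if it does not split into two nontrivial congruential logics. We prove the following.
\begin{itemize}
\item Let ${\bf ENP}$ be ${\bf E}$ plus $\Box\top$ and $\neg\Box\bot$, and let ${\bf EN^\circ}$ be its logic of unknown truths. Then ${\bf EN^\circ}$ is prime, and ${\bf EN^\circ}\otimes{\bf EN^\circ}$ is the only proper factorization of ${\bf ENP}$ up to equivalence. More generally, these two logics are the members $\Z_2$ and $\Z_4$ of a family $\Z_k$ whose factorizations are exactly those of the integer $k$ (Thm.~\ref{thm.main}).
\item Let $\Q$ be the logic of one propositional constant. Then ${\bf E}\cong\Q\otimes\Q\otimes{\bf EN^\circ}\otimes{\bf EN^\circ}$. No factorization of ${\bf E}$ has more than four nontrivial factors, and any with four has these factors (Thm.~\ref{thm.constants}). Whether ${\bf E}$ also has a shorter factorization into primes is left open.
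\item Of the eight classical systems for $\Box$ and the twelve systems of~\cite{Fan} for $\bullet$ and $W$, only ${\bf E}$, ${\bf EN}$, ${\bf E^\circ}$ and ${\bf E^W}$ split. The other sixteen are prime (Coro.~\ref{coro.twenty}).
\end{itemize}

The first result is the main one. Its proof must extract a single well-behaved modality from a factor about which nothing is known. The method is inspired by Williams' amalgamation of one-sided shifts of finite type~\cite{Williams} and its version for trees~\cite{AB}, although no theorem from there is used. The corresponding factorization problem in symbolic dynamics is studied in~\cite{Lind,Meyerovitch}.

Sec.~\ref{sec.syntax} fixes the terminology, and Sec.~\ref{sec.split} gives the splitting. Sec.~\ref{sec.ext} introduces one-point extensions and uses them to show that fifteen of the systems are prime. Sec.~\ref{sec.unique} proves the unique factorization theorem, and Sec.~\ref{sec.constants} applies it to ${\bf E}$. Sec.~\ref{sec.conclusion} describes what remains open.

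\section{Syntax and Semantics}\label{sec.syntax}

A {\em language} has countably many variables, the connectives $\bot,\neg,\land$, and finitely many modalities of any finite arities, including $0$. We write $\oplus$ for exclusive disjunction. A {\em logic} is a set of formulas that contains the tautologies and is closed under modus ponens, uniform substitution and replacement of provable equivalents. It is {\em non-iterative} if it has a set of axioms of modal depth at most $1$.

In a neighborhood model $\lr{S,N,V}$, the formula $\Box\phi$ holds at $s$ if the truth set of $\phi$ belongs to $N(s)$. The formulas $\bullet\phi$ and $W\phi$ are interpreted as $\phi\land\neg\Box\phi$ and $\Box\phi\land\neg\phi$, and $\circ$ stands for $\neg\bullet$. A family of subsets of $S$ has $(m)$ if it is closed under supersets, $(c)$ if it is closed under binary intersections, and $(n)$ if it contains $S$. We use the following axioms from~\cite{Chellas,Fan}.
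\[
\begin{array}{|c|c|c|c|}
\hline
&\Box&\bullet&W\\
\hline
\text{base}&\text{none}&\bullet p\to p&Wp\to\neg p\\
\texttt{M}&\Box(p\land q)\to\Box q&\circ p\land p\to\circ(p\vee q)&W(p\land q)\land\neg q\to Wq\\
\texttt{C}&\Box p\land\Box q\to\Box(p\land q)&\circ p\land\circ q\to\circ(p\land q)&Wp\land Wq\to W(p\land q)\\
\texttt{N}&\Box\top&\circ\top&\\
\hline
\end{array}
\]
The base axioms give ${\bf E}$, ${\bf E^\circ}$ and ${\bf E^W}$. Adding any set of further axioms from the same column gives $8+8+4$ logics, which we call the {\em twenty standard systems}. They are named after their axioms, as in ${\bf EN}$ or ${\bf EMC^\circ}$, except that we write ${\bf M}$, ${\bf M^\circ}$, ${\bf M^W}$ when only $\texttt{M}$ is added, and ${\bf K}$, ${\bf K^\circ}$, ${\bf K^W}$ when the whole column is added. We also put ${\bf ENP}={\bf EN}+\neg\Box\bot$.

An unknown factor need not come with a frame semantics, so we work with algebras.

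\begin{definition}
An {\em $\LL$-structure} on a Boolean algebra $A$ interprets the modalities of $\LL$ as operations on $A$ so that all theorems of $\LL$ always take the value $1$. Together with such a structure, $A$ is an {\em $\LL$-algebra}. The one-element algebra is allowed.
\end{definition}

Every logic is complete for its algebras, by the Lindenbaum construction. Finite ${\bf E}$-algebras are just finite neighborhood frames, with the atoms as states.

\begin{definition}[Equivalence and fusion]\
\begin{itemize}
\item $\LL$ and $\LL'$ are {\em (definitionally) equivalent}, notation $\LL\cong\LL'$, if each modality $O(p_1,\dots,p_n)$ of either logic can be assigned a formula of the other in $p_1,\dots,p_n$, so that the two resulting translations preserve theorems and are mutually inverse up to provable equivalence (cf.~\cite{PU}).
\item The {\em fusion} $\LL_1\otimes\LL_2$ is the least logic containing $\LL_1$ and $\LL_2$, after their modalities have been made disjoint. If $\LL\cong\LL_1\otimes\LL_2$, then $\LL_1$ and $\LL_2$ are {\em factors} of $\LL$. We write $\LL^n$ for the fusion of $n$ copies of $\LL$.
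\item A logic is {\em trivial} if it is equivalent to classical propositional logic. It is {\em prime} if it is nontrivial and is not equivalent to a fusion of two nontrivial logics.
\end{itemize}
\end{definition}

By completeness, $\LL\cong\LL'$ says that the defining formulas give mutually inverse bijections between the $\LL$-structures and the $\LL'$-structures on each Boolean algebra. These bijections respect subalgebras, homomorphisms and direct products. When $\LL\cong\LL_1\otimes\LL_2$, we accordingly identify an $\LL$-structure with a pair consisting of an $\LL_1$-structure and an $\LL_2$-structure. Every such pair occurs. We also identify formulas with their translations.

\section{The splitting}\label{sec.split}

The following logics describe an agent who takes one of $k$ attitudes to each yes/no question, and a fixed attitude to the trivial question.

\begin{definition}
For $k\geq1$, the logic $\Z_k$ has unary modalities $\Delta_0,\dots,\Delta_{k-1}$ and the axioms
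$$\bigvee_v\Delta_vp,\qquad\neg(\Delta_vp\land\Delta_wp)\ \ (v\neq w),\qquad\Delta_vp\lra\Delta_v\neg p,\qquad\Delta_0\bot.$$
The logic $\Q$ has one nullary modality and no axioms.
\end{definition}

\begin{proposition}\label{prop.split}\
\begin{enumerate}
\item ${\bf E}\cong{\bf E^\circ}\otimes{\bf E^W}$.
\item ${\bf E^W}\cong{\bf E^\circ}\cong\Q\otimes\Z_2$, and ${\bf E^W}+\neg W\bot\cong{\bf EN^\circ}\cong\Z_2$.
\item $\Z_1$ is trivial, and $\Z_k\otimes\Z_l\cong\Z_{kl}$.
\item ${\bf E}\cong\Q^2\otimes\Z_2^2$, ${\bf EN}\cong\Q\otimes\Z_2^2$, and ${\bf ENP}\cong\Z_2^2\cong\Z_4$.
\end{enumerate}
\end{proposition}

\begin{proof}
For 1, we use the definitions from~\cite{Fan}:
$$\bullet a=a\land\neg\Box a,\qquad Wa=\Box a\land\neg a,\qquad\Box a=Wa\vee(a\land\neg{\bullet a}).$$
They are mutually inverse bijections between arbitrary operations $\Box$ and pairs of operations with $\bullet a\leq a$ and $Wa\leq\neg a$.

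For 2, the definitions $Wa=\bullet\neg a$ and $\bullet a=W\neg a$ show ${\bf E^W}\cong{\bf E^\circ}$, and they match $\neg W\bot$ with $\circ\top$.\footnote{This does not conflict with the incomparability of the two languages, since this translation does not preserve truth in a given neighborhood model.} Next, $\nabla a=\bullet a\vee\bullet\neg a$ and $\bullet a=a\land\nabla a$ (cf.~\cite[Props.~10 and~15]{Fan23}) match the operations satisfying $\bullet a\leq a$ with those satisfying $\nabla a=\nabla\neg a$. The latter correspond to pairs of an arbitrary constant $\nabla0$ and a $\Z_2$-structure, given by $\Delta_1a=\nabla a\oplus\nabla0$. The axiom $\circ\top$ says that the constant is $0$.

For 3, $\Z_1$ proves $\Delta_0p$. Index the modalities of $\Z_{kl}$ by pairs, with $(0,0)$ in the role of $0$. Define $\Delta_{(v,w)}a=\Delta_va\land\Delta'_wa$, and recover $\Delta_v$ and $\Delta'_w$ by disjunctions.

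Item 4 follows, because under 1 the axioms $\Box\top$ and $\neg\Box\bot$ become $\circ\top$ and $\neg W\bot$.
\end{proof}

The splitting operators themselves are far from unique. For any formula $\theta(p)$ built from $\bullet$, we may replace $Wp$ by $Wp\oplus(\neg p\land\theta(p))$. We may then modify $\bullet$ in the same manner using the new $W$, and so on. This produces splittings of unbounded depth, so the right question is whether the factors are unique up to equivalence.

\section{One-point extensions and their applications}\label{sec.ext}

This section develops invariants of factors. We call a logic {\em basic} if it is consistent and non-iterative and all its modalities have arity at most $1$. The twenty standard systems and the logics $\Q^a\otimes\Z_k$ are basic.

\subsection{One-point extensions}

\begin{definition}
Let $\A$ be an $\LL$-algebra on the Boolean algebra $A$. A {\em (one-point) extension} of $\A$ is an $\LL$-structure on $A\times2$ for which the first projection is a homomorphism onto $\A$. The set of extensions is $\Ext_\LL(\A)$. An extension is {\em idle} if it is the direct product of $\A$ with a two-element $\LL$-algebra. An algebra is {\em layered} if it arises from the one-element algebra by finitely many extensions.
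\end{definition}

In terms of frames, we add one state which the old states do not see, and the second coordinate is the truth value at the new state. If $\LL\cong\LL_1\otimes\LL_2$ and $\A=(\A_1,\A_2)$, then directly from the definition,
\begin{equation}\label{eq.ext}
\Ext_\LL(\A)=\Ext_{\LL_1}(\A_1)\times\Ext_{\LL_2}(\A_2).
\end{equation}

A two-element $\LL$-algebra $e$ interprets each modality by a truth function. Using the same truth functions on any Boolean algebra gives an $\LL$-structure, which we call {\em $e$-discrete}. Each Boolean subalgebra of a discrete algebra is a discrete subalgebra. The finite $e$-discrete algebras are the powers of $e$, so they are layered.

\begin{lemma}\label{lem.factors}
Let $\LL$ be basic and $\LL\cong\LL_1\otimes\LL_2$.
\begin{enumerate}
\item $\LL$, $\LL_1$ and $\LL_2$ have two-element algebras.
\item There is a translation $r$ from $\LL$ to $\LL_1$ which preserves theorems, commutes with the Boolean connectives and substitution, and fixes the formulas of $\LL_1$. In particular, $\LL$ is conservative over $\LL_1$.
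\item $\LL_1$ is equivalent to a logic obtained from $\LL$ by adding axioms in at most one variable.
\item All finite $\LL_1$-algebras with $n$ atoms have the same number $\eps_n(\LL_1)$ of extensions. The same holds for $\LL_2$ and $\LL$, and $\eps_n(\LL)=\eps_n(\LL_1)\,\eps_n(\LL_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1, take an $\LL$-algebra with $0\neq1$ and a Boolean homomorphism $u$ from it to $2$. Interpret each modality $O$ on $\{0,1\}$ as $u\circ O$. This preserves all axioms of depth at most $1$. We obtain a two-element $\LL$-algebra $(e_1,e_2)$.

For 2, let $r$ replace each modality of $\LL_2$ by its truth function in $e_2$. It preserves theorems, since any $\LL_1$-structure can be paired with the $e_2$-discrete structure.

For 3, add the axiom $Op\lra r(Op)$ for each modality $O$ of $\LL$ (without $p$ if $O$ is nullary). These axioms hold in $(\A_1,\A_2)$ just in case $\A_2$ is $e_2$-discrete, so the resulting logic is equivalent to $\LL_1$.

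For 4, an extension of an $\LL$-algebra $\A$ is specified by the second coordinates of the modalities. The only requirement is that each axiom always has second coordinate $1$. For axioms of depth at most $1$, this requirement does not involve the modalities of $\A$. So the left side of (\ref{eq.ext}) has a size that depends only on $n$, and it is nonzero because idle extensions exist. Now vary $\A_1$ and $\A_2$ separately.
\end{proof}

The next lemma refines the finite model property of non-iterative logics, which is due to Lewis~\cite{Lewis}. Note that every logic is a factor of itself.

\begin{lemma}\label{lem.layered}
Every factor of a basic logic is complete for its layered algebras.
\end{lemma}

\begin{proof}
By conservativity and (\ref{eq.ext}), it is enough to treat a basic logic $\LL$. Let $B$ be its Lindenbaum algebra over finitely many variables, and let $B_d$ be the finite Boolean subalgebra given by the formulas of depth at most $d$. By induction on $d$, we find a layered algebra $\A$ and a valuation whose evaluation map $h:B\to A$ is injective on $B_d$. For $d=0$, take a discrete structure on $B_0$.

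Suppose that $h$ is injective on $B_d$, and let $u:B\to2$ be a Boolean homomorphism. We add a state at which the members of $B_{d+1}$ have the truth values given by $u$. Repeating this once for each atom of $B_{d+1}$ completes the induction.

For each atom $\beta$ of $B_d$ choose an atom $s_\beta$ of $A\times2$: the new atom if $u\beta=1$, and an old atom below $h\beta$ otherwise. Then $g(z)=\bigvee\{\beta\mid s_\beta\leq z\}$ is a Boolean homomorphism from $A\times2$ to $B_d$, with
$$ug(a,i)=i\quad\text{and}\quad g(hb,ub)=b\ \text{ for }b\in B_d.$$
Define $O(a,i)=(Oa,u(Og(a,i)))$, and likewise for nullary modalities. If $\phi$ has depth at most $1$, the second coordinate of $\phi(z_1,\dots,z_n)$ is $u(\phi(gz_1,\dots,gz_n))$. Hence the axioms hold, and we have an extension. Give each variable $q$ the value $(hq,uq)$. By induction, every $\phi$ of depth at most $d+1$ gets the value $(h\phi,u\phi)$, as required.
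\end{proof}

\subsection{Counting extensions}

Observe that $\eps_0$ is the number of two-element algebras, and so also the number of idle extensions of any algebra.

\begin{lemma}\label{lem.count}
Let $\Lambda$ be a factor of a basic logic, and write $\eps_n$ for $\eps_n(\Lambda)$.
\begin{enumerate}
\item $\eps_0\leq\eps_1$ and $2\eps_1-\eps_0\leq\eps_2$.
\item If $\eps_2=1$, then $\Lambda$ is trivial. If $\eps_0=\eps_2=2$, then $\Lambda\cong\Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.factors}(3) we may assume that the modalities have arity at most $1$.

For 1, the idle extensions give $\eps_0\leq\eps_1$. Fix a two-element algebra $e$. Taking the product with another copy of $e$, placed first or second, gives two injections from $\Ext(e)$ to $\Ext(e\times e)$. In an extension lying in both images, the last coordinate of $O(a_1,a_2,i)$ depends neither on $a_1$ nor on $a_2$. Such an extension is idle, which gives the second inequality.

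For 2, in both cases $\eps_0=\eps_1=\eps_2$. Consider an extension of a finite discrete algebra $\A$, and let $a\in A$. The subalgebra $A'$ generated by $a$ has at most two atoms, so the induced extension on $A'\times2$ is idle. Thus $O(a,i)$ and $O(0,i)$ have the same second coordinate. As $a$ was arbitrary, the given extension is idle. So $\eps_n=\eps_0$ for all $n$, and every layered algebra is a product of two-element algebras. By Lemma~\ref{lem.layered}, $\Lambda$ is the logic of its two-element algebras.

If there is one such algebra, $\Lambda$ is trivial. If there are two, some variable-free formula $c$ is true in one and false in the other. Each modality is then defined by cases on $c$ from its two truth functions, and $\Lambda\cong\Q$.
\end{proof}

We need two refinements of these counts. Let $\Lambda$ be a factor of a basic logic, and let $e$ be a two-element $\Lambda$-algebra.

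The {\em reduction} $\Lambda[e]$ is $\Lambda$ plus the variable-free axioms stating the truth tables of the modalities in $e$. Its algebras are the $\Lambda$-algebras for which the Boolean map from $2$ is a homomorphism from $e$. Reductions of basic logics are basic, and for $\LL\cong\LL_1\otimes\LL_2$ we have
\begin{equation}\label{eq.red}
\LL[(e_1,e_2)]\cong\LL_1[e_1]\otimes\LL_2[e_2],\qquad\eps_n(\LL_i[e_i])\leq\eps_n(\LL_i).
\end{equation}

Next, an extension of $e\times e$ induces an extension of the subalgebra $\{0,1\}\cong e$, called its {\em trace}. For $t\in\Ext(e)$, let $f(t)$ be the number of extensions of $e\times e$ with trace $t$. Writing $f_i$ for this function in $\LL_i$, we get from (\ref{eq.ext}) that
\begin{equation}\label{eq.trace}
f(t_1,t_2)=f_1(t_1)\,f_2(t_2).
\end{equation}

\subsection{Systems that do not split}

The axioms $\texttt{M}$ and $\texttt{C}$ create interactions between $\bullet$ and $W$. The following theorem shows that no other choice of operators avoids interaction.

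\begin{theorem}\label{thm.prime}
Each of the fifteen standard systems containing $\texttt{M}$ or $\texttt{C}$ is prime.
\end{theorem}

\begin{proof}
Let $S$ be a set of $n$ old states and let $*$ be the new state. For $\Box$, an extension is given by the family $N(*)$ of subsets of $S\cup\{*\}$. For $\bullet$, it is given by $\{X\subseteq S\mid *\notin\bullet(X\cup\{*\})\}$, and for $W$ by $\{X\subseteq S\mid *\in WX\}$. In each case, the axioms $\texttt{M}$, $\texttt{C}$, $\texttt{N}$ hold at $*$ just in case this family has $(m)$, $(c)$, $(n)$, respectively. The numbers of such families are as follows.\footnote{The row $(m)$ lists Dedekind numbers and the row $(cn)$ counts Moore families. A family with $(mc)$ is empty or a principal filter, and adding or removing the whole set does not affect $(c)$.}
\[
\begin{array}{|c|rrrr|}
\hline
\text{size of the underlying set}&0&1&2&3\\
\hline
(m)&2&3&6&20\\
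(mn)&1&2&5&19\\
(mc)&2&3&5&9\\
(mcn)&1&2&4&8\\
(cn)&1&2&7&61\\
(c)&2&4&14&122\\
\hline
\end{array}
\]
So $(\eps_0,\eps_1,\eps_2)$ consists of the last three entries of a row for $\Box$, and of the first three for $\bullet$ and $W$. None of the systems is trivial. Let $\LL\cong\LL_1\otimes\LL_2$ be one of them. By Lemma~\ref{lem.count}(2), we need to show that one factor has $\eps_2=1$.

For ${\bf EMN}$, ${\bf ECN}$, ${\bf EMN^\circ}$, ${\bf ECN^\circ}$, ${\bf EMC^\circ}$ and ${\bf K^W}$, the number $\eps_2(\LL)$ is prime.

For ${\bf EMC}$, ${\bf M^\circ}$, ${\bf M^W}$ and ${\bf K^\circ}$, the number $\eps_1(\LL)$ is prime, so we may assume $\eps_1(\LL_1)=\eps_1(\LL)$. Then $\eps_2(\LL_1)\geq2\eps_1(\LL)-\eps_0(\LL)>\eps_2(\LL)/2$.

For ${\bf K}$, the reduction by $\neg\Box\bot$ has $\eps_2=7$. By (\ref{eq.red}), one factor has $\eps_2\geq7$, hence $\eps_2=8$.

For ${\bf M}$, we have $\eps_0=3$, so we may assume that $\LL_2$ has only one two-element algebra $e_2$. The reduction of ${\bf M}$ by $\neg\Box\top$ has $\eps_2=1$, so $\eps_2(\LL_2[e_2])=1$. The reduction by $\Box\top$ and $\neg\Box\bot$ has $\eps_2=18$. Therefore $\eps_2(\LL_1)\geq18$, and so $\eps_2(\LL_1)=20$.

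For ${\bf EC}$, ${\bf EC^\circ}$ and ${\bf EC^W}$, the number $\eps_2(\LL)$ is twice a prime, and we have to exclude $\eps_2(\LL_2)=2$. In that case Lemma~\ref{lem.count} leaves two possibilities. If $\eps_0(\LL_2)=\eps_1(\LL_2)=1$, then $f_2=2$, and all values of $f$ are even by (\ref{eq.trace}). Otherwise $\LL_2\cong\Q$, and the values of $f$ on the idle traces come in equal pairs. So it suffices to check that these values are distinct and not all even.

Let $S=\{s,t\}$. For ${\bf EC^\circ}$ and ${\bf EC^W}$, there are $3$ families with $(c)$ containing neither $\emptyset$ nor $S$, and $4$ containing both. For ${\bf EC}$, an idle trace puts both or neither of $\emptyset,S$ into $N(*)$, and both or neither of $\{*\},S\cup\{*\}$. We count the choices for $\{s\},\{t\},\{s,*\},\{t,*\}$. With neither pair present, only sets containing $s$ or only sets containing $t$ can be chosen, which gives $7$. With only the second pair, the singletons are excluded, which gives $4$. With both pairs, $\{s,*\}$ requires $\{s\}$ and $\{t,*\}$ requires $\{t\}$, which gives $9$. With only the first pair, $\{s,*\}$ and $\{t,*\}$ are in addition incompatible, which gives $8$.
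\end{proof}

\section{Unique factorization}\label{sec.unique}

For logics that do split, we have to identify the factors. This section proves the main result.

\begin{theorem}\label{thm.main}
If $\Z_k\cong\LL_1\otimes\LL_2$, then $\LL_1\cong\Z_{k_1}$ and $\LL_2\cong\Z_{k_2}$ for some $k_1,k_2$ with $k_1k_2=k$.
\end{theorem}

The idea is as follows. At a new state we vary the attitude to the question $p$ and keep all other attitudes fixed. This gives $k$ variants, among which $\LL_1$ distinguishes $k_1$. We sort these $k_1$ variants by their $\LL_1$-theories, comparing shallow formulas first. The position of the actual variant turns out to be expressible in $\LL_1$, and to define all modalities of $\LL_1$.

\subsection{Formulas in one variable}

Let $F$ be the Lindenbaum algebra of $\Z_k$ in the variable $p$. For $a,c\in F$, let $c(a)$ be the result of substituting $a$ for $p$ in $c$. Then $\lr{a}=\{c(a)\mid c\in F\}$ is the subalgebra generated by $a$. The set $\{0,1\}$ is a subalgebra, and we call the other elements {\em nonconstant}. Let $d(a)$ be the least modal depth of a formula representing $a$ in the language of $\Z_k$. For $m\geq0$, the set $F_m=\{a\mid d(a)\leq m\}$ is a finite Boolean subalgebra, and $F_0=\{0,1,p,\neg p\}$.

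Let $\Omega$ be the set of functions $x:F\to\{0,\dots,k-1\}$ with $x(0)=x(1)=0$. Call $\xi\in\Omega$ {\em symmetric} if $\xi(a)=\xi(\neg a)$ for all $a$.

\begin{lemma}\label{lem.free}\
\begin{enumerate}
\item The ultrafilters of $F$ correspond bijectively to the pairs $(i,\xi)$ with $i\in2$ and $\xi$ symmetric. Here $i$ is the truth value of $p$, and $\Delta_va$ is true iff $\xi(a)=v$.
\item If $a$ is nonconstant, then $c\mapsto c(a)$ is injective, and $d(c(a))=d(c)+d(a)$ for nonconstant $c$.
\item If $\lr{a}$ and $\lr{a'}$ share a nonconstant element, then one contains the other.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1, an ultrafilter determines such a pair and is determined by it. Conversely, given a pair, evaluate formulas in $p$ by treating $\Delta_v\phi$ as an atomic formula which is true iff $\xi$ sends the class of $\phi$ to $v$. All instances of the axioms are true, as is $\Delta_v\phi\lra\Delta_v\psi$ whenever $\phi\lra\psi$ is provable. Hence all theorems in $p$ are true, and we obtain an ultrafilter.

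By 1, each $a\in F$ is a function of finitely many independent coordinates: $i$, and one coordinate $\xi(c)$ for each nonconstant pair $\{c,\neg c\}$. Let $\supp(a)$ be the set of nonconstant $c$ such that $a$ depends on $\xi(c)$. A formula of depth $m$ involves only coordinates of smaller depth, and $a$ is a Boolean combination of $p$ and the $\Delta_vc$ with $c\in\supp(a)$. So, with $\max\emptyset=0$,
$$d(a)=\max\{d(c)+1\mid c\in\supp(a)\}.$$

We prove 2 for $c\in F_m$ by induction on $m$. The case $m=0$ is clear. Let $d(c)=m+1$, and write $c$ as $g(i,\xi(c_1),\dots,\xi(c_l))$, where $c_1,\dots,c_l\in F_m$ represent the pairs in $\supp(c)$. Then $c(a)$ is obtained by applying $g$ to the truth value of $a$ and to the $\xi(c_j(a))$. By the induction hypothesis, the $c_j(a)$ represent distinct nonconstant pairs and have depth $d(c_j)+d(a)$. In particular they are not in $\supp(a)$. So the arguments of $g$ still vary independently over all their values. Thus $\supp(c(a))$ consists of the $c_j(a)$, their negations, and possibly some members of $\supp(a)$. This gives $d(c(a))=d(c)+d(a)$. In particular $c(a)\neq0$, so the Boolean homomorphism $c\mapsto c(a)$ is injective on $F_{m+1}$.

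For 3, let $b=c(a)=c'(a')$ be a shared nonconstant element of least depth. If $d(c),d(c')\geq1$, the description of supports just given shows that a deepest member of $\supp(b)$ is also shared, contrary to the choice of $b$. So, say, $d(c)=0$. Then $a\in\{b,\neg b\}\subseteq\lr{a'}$.
\end{proof}

\subsection{Siblings}

From now on, let $\Z_k\cong\LL_1\otimes\LL_2$. By Lemma~\ref{lem.factors}(3), we may assume that both factors have only unary modalities and are axiomatized by formulas in one variable. Let $G\subseteq F$ consist of the elements expressible in $\LL_1$. It is an $\LL_1$-algebra and is closed under substitution. Put $G_m=G\cap F_m$; depth is always measured in the language of $\Z_k$.

An extension of $F$ is specified by an arbitrary function $x:F\to\{0,\dots,k-1\}$ with $x(0)=0$, where $x(a)$ is the $v$ such that $\Delta_v(a,0)$, and hence $\Delta_v(\neg a,1)$, has second coordinate $1$. In particular, we regard the members of $\Omega$ as extensions. Define
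$$u_x(a)=\{c\in F\mid c\text{, evaluated in }x\text{ at }(a,0)\text{, has second coordinate }1\},\qquad t_x(a)=u_x(a)\cap G.$$
These are ultrafilters of $F$ and $G$ which omit $p$. We write $x\vDash c$ for $c\in u_x(p)$, and define $x\cdot a$ by $(x\cdot a)(c)=x(c(a))$. We will use the following facts.
\begin{enumerate}
\item[(E1)] $u_x(a)=u_{x\cdot a}(p)$, because $(c,i)\mapsto(c(a),i)$ is a homomorphism from $x\cdot a$ to $x$. So $u_x(a)$ depends only on the values of $x$ on $\lr{a}$.
\item[(E2)] If $x\nvDash a$, then $c\in u_x(a)$ iff $x\vDash c(a)$, because the value of $a$ at $(p,0)$ is then $(a,0)$.
\item[(E3)] For $m\geq1$ and $c\in F_m$, whether $x\vDash c$ depends only on the values of $x$ on $F_{m-1}$.
\item[(E4)] If $\xi$ is symmetric, then $u_\xi(p)$ is the ultrafilter $(0,\xi)$. So every ultrafilter of $F$ omitting $p$ is $u_x(p)$ for some $x\in\Omega$.
\end{enumerate}

\begin{definition}
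The {\em roots} of $F\times2$ are $(p,0)$ and its complement $(\neg p,1)$. Two extensions of $F$ for the same logic ($\Z_k$, $\LL_1$ or $\LL_2$) are {\em siblings} if their modalities agree on all non-roots. For a $\Z_k$-extension $x$, put
$$\Sib(x)=\{t_y(p)\mid y\text{ is a sibling of }x\}.$$
\end{definition}

\begin{lemma}\label{lem.siblings}\
\begin{enumerate}
\item In a $\Z_k$-extension of $F$, the subalgebra generated by a non-root contains no root.
\item There are $k_1,k_2$ with $k_1k_2=k$ such that every sibling class of $\LL_i$-extensions has $k_i$ members.
\item $\Sib(x)$ has $k_1$ members, and each is $t_y(p)$ for exactly $k_2$ siblings $y$ of $x$. Distinct members differ on $Op$ or on $O\neg p$ for some modality $O$ of $\LL_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1, after complementing we may take the generator to be $(a,0)$ with $a\neq p$. Suppose that $c$ takes the value $(p,0)$ at it. Then $c(a)=p$, so $c=a=\neg p$ by Lemma~\ref{lem.free}(2). But then the value is $(p,1)$.

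For 2, the modalities of $\Z_k$ and those of $\LL_1\otimes\LL_2$ define each other by formulas in one variable. By 1, evaluating such a formula at a non-root never involves a root. So $(x_1,x_2)$ and $(y_1,y_2)$ are siblings iff $x_i$ and $y_i$ are siblings for both $i$. The siblings of a $\Z_k$-extension $x$ are obtained by varying $x(p)$, so there are $k$ of them. By (\ref{eq.ext}), the size of any $\LL_1$-class times the size of any $\LL_2$-class is therefore $k$.

For 3, $t_y(p)$ depends only on $y_1$. Conversely, its values on $Op$ and $O\neg p$ give the values of $O$ at the roots, and so determine $y_1$ within its sibling class.
\end{proof}

We next show that $\Sib(x)$ can be computed from data belonging to $\LL_1$ alone. Let $J$ be the set of $a\in G$ with $d(a)\geq1$ such that $a\notin\lr{b}$ for all $b\in G$ with $1\leq d(b)<d(a)$. It is closed under negation and has two further properties.
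\begin{enumerate}
\item[(J1)] Every $c\in G$ with $d(c)\geq1$ is $c'(a)$ for some $a\in J$ and $c'\in G$. Indeed, take $a\in G$ of least positive depth with $c\in\lr{a}$. Then $a\in J$. If $c=c''(a)$, the translation $r$ of Lemma~\ref{lem.factors} gives $c=r(c'')(a)$.
\item[(J2)] If $a,a'\in J$ and $a'\notin\{a,\neg a\}$, then $\lr{a}\cap\lr{a'}=\{0,1\}$. This follows from items 2 and 3 of Lemma~\ref{lem.free}.
\end{enumerate}

\begin{lemma}\label{lem.glue}
Let $t$ be an ultrafilter of $G$ omitting $p$. Then $t\in\Sib(x)$ iff
$$t_x(a)=\{c\in G\mid c(a)\in t\}\quad\text{for all }a\in J\setminus t.$$
\end{lemma}

\begin{proof}
Suppose that $t=t_y(p)$ for a sibling $y$ of $x$. The equations hold for $y$ by (E2), and $t_y(a)=t_x(a)$ by (E1), since $p\notin\lr{a}$.

Conversely, assume the equations, and let $x=(x_1,x_2)$. For $c\in G$ let $\hat c=(c,1)$ if $c\in t$, and $\hat c=(c,0)$ otherwise. The roots are the $\hat c$ with $c\in\{p,\neg p\}$. Obtain $y_1$ from $x_1$ by setting $O\hat c=\widehat{Oc}$ for these two $c$ and each modality $O$ of $\LL_1$, and changing nothing else.

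We claim that $O\hat c=\widehat{Oc}$ holds in $y_1$ for all $c\in G$. If $c\in\{0,1\}$, this is because $Oc$ is provably $\bot$ or $\top$. If $d(c)\geq1$, write $c=c'(a)$ as in (J1), replacing $a$ by $\neg a$ if necessary so that $a\notin t$. By assumption, the values of $c'$ and $Oc'$ at $(a,0)$ in $x$ are $\hat c$ and $\widehat{Oc}$. As $\hat c$ is not a root, the claim follows.

So the roots lie in a subalgebra of $y_1$ isomorphic to $G$. At a non-root, each $\LL_1$-formula in one variable has the same value in $y_1$ as in $x_1$, by Lemma~\ref{lem.siblings}(1). Since the axioms of $\LL_1$ have one variable, they hold in $y_1$. Therefore $y=(y_1,x_2)$ is a sibling of $x$ with $t_y(p)=t$.
\end{proof}

\subsection{Sorting the siblings}

An {\em $m$-cell} is an atom of $G_m$ below $\neg p$. The only $0$-cell is $\neg p$. For a cell $\gamma$ and $x\in\Omega$, put
$$n_\gamma(x)=|\{t\in\Sib(x)\mid\gamma\in t\}|.$$
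Let $H_m$ be the Boolean algebra generated by the elements $c(a)$ with $c,a\in G_m$. It is finite, and $G_m\subseteq H_m\subseteq H_{m+1}\subseteq G$. We say that $x$ and $x'$ are {\em $H_m$-equivalent} if they satisfy the same members of $H_m$.

The following lemma is the key step. It says that counting the siblings in an $m$-cell requires only composites of formulas from $G_{m-1}$.

\begin{lemma}\label{lem.key}
Let $m\geq1$, let $\gamma$ be an $m$-cell, and let $\beta$ be the $(m-1)$-cell above it. If $x,x'\in\Omega$ satisfy $\beta$ and are $H_{m-1}$-equivalent, then $n_\gamma(x)=n_\gamma(x')$.
\end{lemma}

\begin{proof}
Put $J_\beta=\{a\in J\cap G_{m-1}\mid\beta\leq\neg a\}$ and $J^+=\{a\in J\mid d(a)\geq m\}$. We begin with two observations about an arbitrary $w\in\Omega$.
\begin{enumerate}
\item[(i)] $n_\gamma(w)$ depends only on the values of $w$ on $F_{m-1}$. For $k_2\,n_\gamma(w)$ is the number of ways of resetting $w(p)$ so that $\gamma$ is satisfied, and (E3) applies.
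\item[(ii)] $n_\gamma(w)$ depends only on the $t_w(a)$ with $a\in J_\beta\cup J^+$. For $\gamma\in t$ implies $J\setminus t\subseteq J_\beta\cup J^+$, and Lemma~\ref{lem.glue} applies.
\end{enumerate}

Fix $w\in\Omega$ and $a\in J_\beta$ (so $m\geq2$). For $z\in\Omega$, let $w[a:=z]\in\Omega$ result from $w$ by resetting the value at $c(a)$ to $z(c)$, for all $c\in F$. This is well defined by Lemma~\ref{lem.free}(2). Put $h(z)=n_\gamma(w[a:=z])$. We claim that
\begin{equation}\label{eq.claim}
h(z)\text{ depends only on }t_z(p)\cap G_{m-1}.
\end{equation}
By (E1), the resetting makes the ultrafilter $t(a)$ equal to $t_z(p)$. By (J2), it leaves the other ultrafilters in (ii) unchanged, since $\neg a\notin J_\beta\cup J^+$. So $h(z)$ depends only on $t_z(p)$. By (i) and Lemma~\ref{lem.free}(2), $h(z)$ also depends only on the values of $z$ on $F_{m-2}$, since $d(a)\geq1$.

By the latter fact, for each $j$ there is $c_j\in F_{m-1}$ below $\neg p$ which belongs to the ultrafilter $(0,\xi)$ iff $h(\xi)=j$. By the former fact and (E4), whether an ultrafilter of $F$ contains $c_j$ depends only on its intersection with $G$. By Stone duality this means $c_j\in G$, and so $c_j\in G_{m-1}$. Finally, any $z\in\Omega$ has $u_z(p)=u_\xi(p)$ for some symmetric $\xi$, and then $h(z)=h(\xi)$. Hence $h(z)=j$ iff $c_j\in t_z(p)$, which proves (\ref{eq.claim}).

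Now take $x,x'$ as in the statement. By (E2) and $H_{m-1}$-equivalence,
$$t_x(a)\cap G_{m-1}=t_{x'}(a)\cap G_{m-1}\quad\text{for all }a\in J_\beta.$$
Starting from $x$, apply the resetting $[a:=x'\cdot a]$ for each of the finitely many $a\in J_\beta$ in turn. By (J2) these steps do not interfere, and by (E1) and (\ref{eq.claim}) none of them changes $n_\gamma$. Then copy the values of $x'$ on all $\lr{a}$ with $a\in J^+$. This changes only values at depth at least $m$, so by (i) it does not change $n_\gamma$ either. The resulting function agrees with $x'$ on $\lr{a}$ for every $a\in J_\beta\cup J^+$. By (E1) and (ii), its count is $n_\gamma(x')$.
\end{proof}

\begin{lemma}\label{lem.sort}
There are $\LL_1$-formulas $\Delta'_0p,\dots,\Delta'_{k_1-1}p$ which satisfy the axioms of $\Z_{k_1}$ in $\LL_1$, and from which every modality of $\LL_1$ is definable in $\LL_1$.
\end{lemma}

\begin{proof}
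Choose $D$ such that $Op,O\neg p\in G_D$ for all modalities $O$ of $\LL_1$. By Lemma~\ref{lem.siblings}(3), distinct members of $\Sib(x)$ contain distinct $D$-cells. For $m=0,\dots,D$, choose a linear order $\prec$ of the $m$-cells such that whenever $\beta\prec\beta'$ are $(m-1)$-cells, all $m$-cells below $\beta$ precede all those below $\beta'$.

For $x\in\Omega$, list the members of $\Sib(x)$ in the order of their $D$-cells, and let $\rho(x)\in\{0,\dots,k_1-1\}$ be the position of $t_x(p)$. Let $\beta_m(x)$ be the $m$-cell satisfied by $x$, and let $\rho_m(x)$ be the number of members of $\Sib(x)$ whose $m$-cell precedes $\beta_m(x)$. Then $\rho_0=0$, $\rho_D=\rho$, and
$$\rho_m(x)=\rho_{m-1}(x)+\sum_{\gamma\leq\beta_{m-1}(x),\ \gamma\prec\beta_m(x)}n_\gamma(x),$$
where $\gamma$ ranges over $m$-cells. By Lemma~\ref{lem.key} and induction, $\rho_m$ is invariant under $H_m$-equivalence. In view of (E4), there are therefore pairwise disjoint $\delta_0,\dots,\delta_{k_1-1}\in H_D\subseteq G$, with join $\neg p$, such that $x\vDash\delta_j$ iff $\rho(x)=j$. Put
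$$\Delta'_jp=\delta_j\vee\delta_j(\neg p).$$
These elements are pairwise disjoint, have join $1$, and are unchanged when $\neg p$ is substituted for $p$. Each $\Delta'_j\bot$ lies in $\{0,1\}$, so exactly one of them is $1$. Up to renumbering, the axioms of $\Z_{k_1}$ thus hold.

Let $G'\subseteq G$ consist of the elements expressible with the $\Delta'_j$ as the only modalities. It is closed under the Boolean operations and substitution, and it contains $\delta_j=\neg p\land\Delta'_jp$. We show $G_m\subseteq G'$ for $m\leq D$ by induction. The case $m=0$ is clear. Suppose that $G_{m-1}\subseteq G'$; then also $H_{m-1}\subseteq G'$.

The members of $\Sib(x)$ containing $\beta_{m-1}(x)$ occupy consecutive positions, starting at $\rho_{m-1}(x)$. They fall into blocks of lengths $n_\gamma(x)$, one for each $m$-cell $\gamma\leq\beta_{m-1}(x)$, in the order $\prec$. The cell $\beta_m(x)$ is the one whose block contains the position $\rho(x)$. The starting position is invariant under $H_{m-1}$-equivalence, and so are the lengths, by Lemma~\ref{lem.key}. Hence $\beta_m(x)$ is determined by $\rho(x)$ and the members of $H_{m-1}$ that $x$ satisfies. By (E4), every $m$-cell is a Boolean combination of the $\delta_j$ and members of $H_{m-1}$, and so lies in $G'$. The remaining atoms of $G_m$ are the $\gamma(\neg p)$ for $m$-cells $\gamma$. Thus $G_m\subseteq G'$.

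In particular $Op\in G'$ for each modality $O$ of $\LL_1$. All these equalities between members of $G$ are provable in $\LL_1$, by conservativity.
\end{proof}

It remains to show that the new modalities obey no further laws.

\begin{proof}[Proof of Thm.~\ref{thm.main}]
Take $k_1,k_2$ from Lemma~\ref{lem.siblings}. Applying Lemma~\ref{lem.sort} to each factor gives a translation $\tau_i$ from $\Z_{k_i}$ to $\LL_i$ that preserves theorems, and a translation $\sigma_i$ in the other direction with $\LL_i\vdash\tau_i\sigma_i\psi\lra\psi$. So on each Boolean algebra, $\tau_i$ induces an injection from the $\LL_i$-structures to the $\Z_{k_i}$-structures.

A finite Boolean algebra with $n\geq1$ atoms carries exactly $l^{\,n(2^{n-1}-1)}$ structures for $\Z_l$, since we choose one of $l$ values for each atom and each nonconstant complementary pair. The numbers of $\LL_1$-structures and $\LL_2$-structures multiply to the number of $\Z_k$-structures, and $k=k_1k_2$. So both injections are bijections.

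Consequently, if $\LL_i\vdash\tau_i\phi$, then $\phi$ holds in all finite $\Z_{k_i}$-algebras, and $\Z_{k_i}\vdash\phi$ by Lemma~\ref{lem.layered}. Applying this to $\sigma_i\psi$ for a theorem $\psi$ of $\LL_i$, and to $\sigma_i\tau_i\phi\lra\phi$, we see that $\sigma_i$ preserves theorems and is inverse to $\tau_i$. Therefore $\LL_i\cong\Z_{k_i}$.
\end{proof}

The logics $\Z_k$ are pairwise inequivalent, since $\eps_1(\Z_k)=k$. With Prop.~\ref{prop.split}, we obtain the following.

\begin{corollary}\label{coro.unique}\
\begin{enumerate}
\item $\Z_k$ is prime iff $k$ is prime, and $\Z_k$ has exactly one factorization into primes, up to order and equivalence.
\item ${\bf EN^\circ}$ is prime. If ${\bf ENP}\cong\LL_1\otimes\LL_2$ with both factors nontrivial, then $\LL_1\cong\LL_2\cong{\bf EN^\circ}$.
\item The factors of the $n$-agent logic ${\bf ENP}^n$ are, up to equivalence, the logics $({\bf EN^\circ})^j$ with $0\leq j\leq2n$.
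\end{enumerate}
\end{corollary}

As another example, add to ${\bf EN}$ the consistency axiom $\Box p\to\neg\Box\neg p$. On each question the agent is now right, wrong, or without opinion. Taking these as $\Delta_0,\Delta_1,\Delta_2$, with $\Box p$ recovered as $(p\land\Delta_0p)\vee(\neg p\land\Delta_1p)$, shows that this logic is equivalent to $\Z_3$. It is therefore prime.

Together, Prop.~\ref{prop.split}, Thm.~\ref{thm.prime} and Coro.~\ref{coro.unique} cover all the standard systems.

\begin{corollary}\label{coro.twenty}
Among the twenty standard systems, ${\bf E}$, ${\bf EN}$, ${\bf E^\circ}$ and ${\bf E^W}$ split into nontrivial factors, and the other sixteen are prime.
\end{corollary}

\section{Adding constants}\label{sec.constants}

We now return to ${\bf E}$, where $\Box\top$ and $\Box\bot$ act as two free constants. Reductions allow us to apply Thm.~\ref{thm.main} here too.

\begin{theorem}\label{thm.constants}
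Suppose that $\Q^a\otimes\Z_2^b\cong\LL_1\otimes\dots\otimes\LL_l$ with all $\LL_i$ nontrivial. Then $l\leq a+b$. If $l=a+b$, then $a$ of the factors are equivalent to $\Q$ and the other $b$ to $\Z_2$.
\end{theorem}

\begin{proof}
Let $k=2^b$ and $\LL=\Q^a\otimes\Z_k$. Then $\eps_n(\LL)=2^ak^{2^n-1}$, and $f(t)=k^2$ for every trace $t$. Fix a two-element algebra $e=(e_1,\dots,e_l)$. Since $\LL[e]\cong\Z_k$, it follows from (\ref{eq.red}) and Thm.~\ref{thm.main} that $\LL_i[e_i]\cong\Z_{k_i}$, where $k_1\cdots k_l=k$.

As $f$ is a nonzero constant, each $f_i$ is constant by (\ref{eq.trace}). An $\LL_i$-extension of $e_i\times e_i$ whose trace is the idle extension $e_i\times e_i$ of $e_i$ is an $\LL_i[e_i]$-algebra. So the constant can be computed in $\Z_{k_i}$, where it is $k_i^2$. Thus
$$\eps_2(\LL_i)=k_i^2\,\eps_1(\LL_i).$$
If $k_i=1$, Lemma~\ref{lem.count}(1) then gives $\eps_0(\LL_i)=\eps_1(\LL_i)=\eps_2(\LL_i)$, and this number exceeds $1$ because $\LL_i$ is nontrivial. So in all cases $\eps_0(\LL_i)\,k_i\geq2$. The product of these $l$ integers is $2^{a+b}$, whence $l\leq a+b$.

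Suppose that $l=a+b$. Then $(\eps_0(\LL_i),k_i)$ is $(2,1)$ for $a$ of the indices and $(1,2)$ for the others. Factors of the first kind are equivalent to $\Q$ by Lemma~\ref{lem.count}(2), so each has $\eps_n=2$ for all $n$. Taking products over the factors of the second kind, we get
$$\prod\eps_n(\LL_i)=k^{2^n-1}=\prod\eps_n(\LL_i[e_i]).$$
By (\ref{eq.red}), each of them has $\eps_n(\LL_i)=\eps_n(\LL_i[e_i])$ for all $n$. So every $\LL_i$-extension of a finite $\LL_i[e_i]$-algebra is again an $\LL_i[e_i]$-algebra. By induction, all layered $\LL_i$-algebras are $\LL_i[e_i]$-algebras, and Lemma~\ref{lem.layered} gives $\LL_i=\LL_i[e_i]\cong\Z_2$.
\end{proof}

\begin{corollary}
Up to order and equivalence, and counting only nontrivial factors:
\begin{enumerate}
\item the only proper factorization of ${\bf E^\circ}$, and of ${\bf E^W}$, is $\Q\otimes{\bf EN^\circ}$;
\item the unique longest factorization of ${\bf EN}$ is $\Q\otimes{\bf EN^\circ}\otimes{\bf EN^\circ}$;
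\item the unique longest factorization of ${\bf E}$ is $\Q\otimes\Q\otimes{\bf EN^\circ}\otimes{\bf EN^\circ}$.
\end{enumerate}
\end{corollary}

By Prop.~\ref{prop.split}, ${\bf E^\circ}$ is a square root of ${\bf E}$. We finish by showing that any other square root has the same finite frames and morphisms. This uses a theorem of Lov\'asz~\cite{Lovasz}: two finite relational structures with isomorphic direct squares are isomorphic.

\begin{proposition}
If $\LL\otimes\LL\cong{\bf E}$, then on each finite Boolean algebra there is a bijection between the $\LL$-structures and the ${\bf E^\circ}$-structures, such that corresponding algebras have the same homomorphisms between them.
\end{proposition}

\begin{proof}
For a logic $\Lambda$, let $R_n(\Lambda)$ be the finite set of tuples $(\A_0,\dots,\A_n)$, where $\A_j$ is a $\Lambda$-structure on $2^j$. For each Boolean homomorphism $h:2^i\to2^j$ with $i,j\leq n$, introduce a binary relation that holds between $(\A_0,\dots,\A_n)$ and $(\A'_0,\dots,\A'_n)$ iff $h$ is a homomorphism from $\A_i$ to $\A'_j$. Then
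$$R_n(\LL)^2\cong R_n({\bf E})\cong R_n({\bf E^\circ})^2,$$
so $R_n(\LL)\cong R_n({\bf E^\circ})$. The relation for the identity of $2^j$ is equality of the $j$-th entries. Hence an isomorphism induces the required bijections for all $j\leq n$. There are finitely many such systems of bijections for each $n$, and K\"onig's lemma gives one that works for all $n$.
\end{proof}

\section{Conclusion and Future work}\label{sec.conclusion}

We have shown that, for an agent who is only required to believe tautologies and not to believe contradictions, the division of belief into unknown truths and false beliefs cannot be refined, and that every other division into independent parts yields the same two logics up to equivalence. Without these two requirements, the longest factorization is still unique. In the standard systems with monotonicity or closure under conjunction, there is no division at all.

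The main open question is whether every factor of ${\bf E}$ is equivalent to some $\Q^a\otimes\Z_2^b$. The proof of Thm.~\ref{thm.main} does not carry over, because Lemma~\ref{lem.free}(2) fails in the presence of a free constant $c$: substituting $p\oplus(c\land\Box(p\land\neg c))$ into itself returns $p$. It would also be interesting to know whether every factor of a consistent non-iterative logic is equivalent to a non-iterative logic, and whether any consistent normal logic with one unary modality splits.

\end{document}
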